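\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}{Observation}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\begin{document}
\title{Market Equilibrium in Series Parallel Supply Chains:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Lin and Nguyen studied a sequential supply chain game with one producer of constant unit cost and one market with affine demand. They showed that on every series parallel network the equilibrium is unique and can be computed in linear time. We give a short proof of this theorem and of their price formula. As in their analysis, strategies are pure and a firm sells everything it buys, also when it deviates or responds to a deviation. The proof consists of one quadratic inequality and one backward induction.
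\end{abstract}

\section{Introduction}\label{sec:intro}

Goods often reach consumers along several routes, each with its own sequence of intermediaries. A firm that sets prices and quantities in such a network must anticipate how every later firm will react. When routes split and merge again, these reactions are coupled, and it is not evident that an equilibrium exists or that there is only one.

\citet{JLN} settled this question for series parallel networks. Their proof works backward from the market, one node at a time. It distinguishes four local configurations of sellers and buyers and tracks three families of merging nodes. In the hardest configuration it solves a linear system by a nested recursion. Uniqueness comes from converting a linear complementarity problem into a convex quadratic program, and networks with shortcuts need a separate reduction. The purpose of this paper is to show that these steps can all be dispensed with.

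\subsection{Our Contribution}

We work in the model of \citet{JLN}. There is one producer with constant unit cost and one market with an affine decreasing price, and strategies are pure. We keep their convention that firms sell what they buy; Definition~\ref{def:eq} states it precisely. In this model we give new proofs of both of their theorems.
\begin{itemize}
\item Every series parallel network has a unique equilibrium, which can be found with a linear number of arithmetic operations (Theorem~\ref{thm:main}; their Theorem~3.2).
\item If the network also has no shortcuts, then every arc carries trade and the prices obey their closed-form expression (Theorem~\ref{thm:price}; their Theorem~3.1).
\end{itemize}
We use none of their lemmas. The only outside result is the classical linear time decomposition of a series parallel graph, which is needed for the running time alone.

\subsection{Proof Techniques}

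\paragraph{Prices from the Decomposition.} After proving their theorems, \citet[Section~4.2]{JLN} deduce composition rules for a number that they call the component factor. We reverse this order. We take the rules as a definition and use them to write down a candidate price at every node before any game is analyzed.

\paragraph{One Inequality.} At the candidate prices, a firm's revenue is at most an explicit quadratic in its total quantity, and exactly one division of that quantity among its buyers attains the bound. The proof completes a square at each parallel composition. A shortcut behaves like a wire of zero resistance and needs no special treatment.

\paragraph{One Induction.} The derivative of this quadratic is the firm's own candidate price. That price is therefore the most the firm will pay for its last unit, which is exactly what is needed to apply the inequality to its sellers. The induction gives a necessary and sufficient condition for equilibrium, so existence and uniqueness come together.

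\subsection{Related work}

The closest work is \citet{JLN}. The model, both theorems and the component factor are theirs, and we know of no other proof of their theorems. Treating a buyer's marginal revenue as its seller's inverse demand is the classical analysis of double marginalization \citep{Spengler}. It is applied to serial chains by \citet{CK} and to distribution networks by \citet{ZKJ}, and it also drives the original proof. \citet{Hinnosaar} obtains a unique equilibrium by inverting best responses in a different network game, where firms price complementary inputs and do not route goods.

The parallel case of our inequality is Thomson's principle for two resistors; see \citet{DS}, and \citet{Duffin} for series parallel circuits. \citet{CLS} use resistance-like recursions for markup equilibria in series parallel markets. The idea that limited stock turns price competition into quantity competition is familiar from \citet{KS}.

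\subsection{Organization}

Section~\ref{sec:prelim} sets up the game and the networks. Section~\ref{sec:comp} presents the two lemmas, the algorithm and the theorems, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:proofs} contains the remaining proofs and Appendix~\ref{app:ex} gives examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Model}

\paragraph{The Sequential Decision Game.} The network is a simple directed acyclic graph $G=(V\cup\{s,t\},E)$. The \emph{firms} are the producer $s$ and the intermediaries in $V$, and $t$ is the market. We write $B(i)$ for the set of out-neighbors of $i$, and $C(i)$ for the set of its descendants, not including $i$.

A \emph{profile} $\sigma$ records the following decisions on each arc $ij$. The seller $i$ makes an \emph{offer}, consisting of a quantity $y_{ij}\ge0$ and a price $p_{ij}\ge0$. The buyer $j$ chooses a \emph{purchase} $x_{ij}\in[0,y_{ij}]$. The arc is \emph{active} if $x_{ij}>0$. Let $X_s=\sum_j y_{sj}$ be the amount produced, and let $X_j=\sum_k x_{kj}$ for $j\ne s$. An intermediary $i$ can offer at most $X_i$ in total. On an arc into the market only the quantity offered is a decision, since
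\[
x_{it}=y_{it}\qquad\text{and}\qquad p_{it}=a_t-b_tX_t .
\]
The payoff of firm $i$ is its \emph{revenue} $\sum_j p_{ij}x_{ij}$ minus its \emph{cost}. The cost is $\sum_k p_{ki}x_{ki}$ for $i\in V$ and $a_sX_s$ for $i=s$. The constants satisfy $a_t>a_s>0$ and $b_t>0$.

\paragraph{Equilibrium Characteristics.} A firm moves after its sellers. It expects its descendants to respond optimally and all other firms to keep their decisions. Say that firm $i$ \emph{sells out} if $\sum_j x_{ij}=X_i$. In that case all its offers are accepted in full.

\begin{definition}\label{def:eq}
We define two notions recursively, in reverse topological order. A \emph{deviation} of firm $i$ from $\sigma$ is a profile in which
\begin{enumerate}
\item the firms outside $\{i\}\cup C(i)$ make the same decisions as in $\sigma$, and
\item $i$ sells out and every firm in $C(i)$ is rational.
\end{enumerate}
Firm $i$ is \emph{rational} in $\sigma$ if it sells out and no deviation from $\sigma$ gives it a higher payoff.

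An \emph{equilibrium} is a profile in which all firms are rational. It is \emph{unique} if all equilibria have the same quantities, and the same prices on active arcs.
\end{definition}

This is the notion in \citet[Definitions~2.1 and~2.2]{JLN}, with the optimal response of the descendants written out as a recursion. Selling out is their convention: goods that a firm does not resell earn nothing and need not be bought, so they conduct the whole analysis, deviations included, under flow conservation (see their Section~2.1 and Appendix~A.2). We make the convention part of the definition, and claim nothing about variants with deliberate waste or mixed strategies. Note that a deviation is allowed to undercut a firm outside $\{i\}\cup C(i)$ and leave it with unsold goods.

\subsection{Series Parallel Graphs}

\paragraph{General Series Parallel Graphs.} A \emph{series parallel graph} (SPG) has two terminals, a source and a sink, and is built from single arcs by two operations. The series composition $S(Y,Z)$ glues the sink of $Y$ to the source of $Z$, creating a \emph{middle node}. The parallel composition $P(Y,Z)$ glues the two sources together and the two sinks together.

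From now on $G$ is an SPG with source $s$ and sink $t$. Fix a construction of $G$, and call the graphs that occur in it \emph{components}. They form a binary tree with root $G$ and with the arcs as leaves. Such a tree can be computed from $G$ in $O(|E|)$ time \citep{VTL}. Every arc of a component lies on a path from its source to its sink. Since only terminals are ever glued, a non-terminal node of a component has all its arcs in that component.

Each $i\in V$ is the middle node of exactly one component $S(Y,Z)$, and we put $H_i=Z$. We also put $H_s=G$. Thus $H_i$ has source $i$ and contains all arcs leaving $i$. Let $i^+$ be the sink of $H_i$. We call $i^+,i^{++},\dots,t$ the \emph{gates} of $i$. A \emph{side arc} of $i$ is an arc that enters $C(i)$ from a node outside $\{i\}\cup C(i)$.

\begin{observation}\label{obs:chain}
The arcs leaving a firm $i$ and its descendants form the series composition of $H_i,H_{i^+},\dots$, which we call the \emph{chain} of $i$. Every side arc of $i$ ends at a gate. If $i$ and the firms in $C(i)$ sell out, then for each gate $l$, the difference $X_l-X_i$ is the total purchase on the side arcs that end at $l$ or at an earlier gate.
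\end{observation}

Indeed, a path from $i$ stays in $H_i$ until it reaches $i^+$, then in $H_{i^+}$ until it reaches $i^{++}$, and so on. A descendant that is not a gate is a non-terminal node of one of these components, so no side arc ends there. The last claim is flow conservation in each of these components.

\paragraph{Shortcut-free Series Parallel Graphs.} The following terms from \citet{JLN} are needed only for Theorem~\ref{thm:price}. An arc $ij$ is a \emph{shortcut} if there is another path from $i$ to $j$. The set $C_P(i)$ consists of the nodes $l\in C(i)$ such that some proper ancestor of $i$ has two paths to $l$ with no inner node in common.

\section{Equilibrium Computation}\label{sec:comp}

We first define candidate prices and quantities for an arbitrary SPG and show that they characterize the equilibrium. We then read off the price formula for shortcut-free SPGs.

\subsection{General Series Parallel Graphs}

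\paragraph{Equilibrium Price Computation.} Define the \emph{component factor} $\lambda(H)$ and the \emph{resistance} $r_H=\lambda(H)-2$ of each component $H$ by
\begin{equation}\label{eq:lambda}
\lambda(\text{arc})=2,\qquad
\lambda(S(Y,Z))=\lambda(Y)\lambda(Z),\qquad
\lambda(P(Y,Z))=2+\frac{r_Yr_Z}{r_Y+r_Z}.
\end{equation}
By induction, $r_H\ge0$, with equality exactly when $H$ contains an arc joining its terminals. As $G$ is simple, this cannot happen in both parts of a parallel composition, so $r_Y+r_Z>0$.

Give each node a constant $m_i>0$ and a \emph{candidate price} $\pi_i$, which is a function of the quantities in the profile:
\begin{equation}\label{eq:pi}
\begin{aligned}
m_t&=b_t, & \pi_t&=a_t-b_tX_t,\\
m_i&=\lambda(H_i)\,m_{i^+},\qquad & \pi_i&=\pi_{i^+}-(m_i-m_{i^+})X_i\qquad(i\neq t).
\end{aligned}
\end{equation}

\paragraph{Equilibrium Quantity Computation.} Let $x_H$ be the total purchase on the arcs of $H$ that leave its source. Firm $i$ is \emph{balanced} if $r_Yx_Y=r_Zx_Z$ for every component $P(Y,Z)$ with source $i$. There is exactly one balanced way to divide a given quantity among the arcs leaving $i$. Starting from $H_i$, pass the quantity of $S(Y,Z)$ on to $Y$, and divide the quantity of $H=P(Y,Z)$ as
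\begin{equation}\label{eq:split}
x_Y=\frac{r_Z}{r_Y+r_Z}\,x_H,\qquad x_Z=\frac{r_Y}{r_Y+r_Z}\,x_H .
\end{equation}
The first lemma says that this division is the best one at the candidate prices. It involves quantities only, and is proved in Appendix~\ref{app:rev}.

\begin{lemma}\label{lem:rev}
If firm $i$ and the firms in $C(i)$ sell out, then
\[
\sum_{j\in B(i)}\pi_jx_{ij}\le\bigl(\pi_i+\tfrac12m_iX_i\bigr)X_i ,
\]
with equality if and only if $i$ is balanced. In that case $\pi_j=\pi_i+\frac12m_iX_i$ for all $j\in B(i)$.
\end{lemma}

Call firm $i$ \emph{tight} if it sells out, is balanced, and charges $p_{ij}=\pi_j$ on each active arc $ij$. The second lemma is the backward induction, and is proved in Appendix~\ref{app:rat}.

\begin{lemma}\label{lem:rat}
Let $i$ be a firm. Let $\sigma$ be a profile in which all offers to $\{i\}\cup C(i)$ are accepted in full and all firms in $C(i)$ are rational. Then $i$ is rational if and only if it is tight and
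\begin{itemize}
\item for $i\in V$: $p_{ki}\le\pi_i$ on every active arc $ki$;
\item for $i=s$: $X_s=q^*$, where $q^*:=(a_t-a_s)/m_s$.
\end{itemize}
\end{lemma}

\begin{algorithm}[H]
\caption{Equilibrium Flow and Price Computation}\label{alg}
\textbf{Input:} An SPG $G$ and the constants $a_s,a_t,b_t$.\\
\textbf{Output:} The quantity and price on every arc.
\begin{algorithmic}[1]
\State Build the tree of components and compute $\lambda$ from the leaves up by \eqref{eq:lambda}.
\State Set $x_G=(a_t-a_s)/(\lambda(G)b_t)$. From the root down, set $x_Y=x_Z=x_H$ if $H=S(Y,Z)$, and use \eqref{eq:split} if $H=P(Y,Z)$. The leaves give $x_{ij}=y_{ij}$.
\State In reverse topological order, compute $X_j$, $m_j$ and $\pi_j$ by \eqref{eq:pi}. Set $p_{ij}=\pi_j$ on every arc.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Every SPG has a unique equilibrium in the sense of Definition~\ref{def:eq}. Algorithm~\ref{alg} computes it in $O(|E|)$ time, counting each arithmetic operation as one step.
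\end{theorem}

\begin{proof}
When all firms sell out, all offers are accepted in full. So Lemma~\ref{lem:rat}, applied in reverse topological order, shows that a profile is an equilibrium if and only if all firms are tight and $X_s=q^*$. (The condition on $p_{ki}$ follows from the tightness of $k$.) These conditions determine all quantities in topological order, and hence the prices on active arcs.

The output of the algorithm meets the conditions by construction. Its prices are nonnegative, since by Lemma~\ref{lem:rev} they are at least $\pi_s=a_t-m_sq^*=a_s$. The work is constant per component, node and arc.
\end{proof}

\subsection{Shortcut-free Series Parallel Graphs}

Without shortcuts, both fractions in \eqref{eq:split} are positive. Unrolling \eqref{eq:pi} and collecting equal quantities then gives the formula of \citet{JLN}. The details are in Appendix~\ref{app:price}.

\begin{theorem}\label{thm:price}
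At the equilibrium of an SPG without shortcuts, every arc is active, and all sellers of an intermediary $i$ charge it the same price $p_i$. With $p_s=a_s$, every firm $i$ satisfies
\[
p_i=a_t-b_iX_i-\sum_{l\in C_P(i)}b_lX_l ,
\]
where the ratios $b_i/b_t$ are positive and depend only on the graph.
\end{theorem}

\section{Conclusion}\label{sec:concl}

The component factor, first obtained as a consequence of the equilibrium, is enough to construct the equilibrium and to prove it unique. The backward induction uses the series parallel structure only through Observation~\ref{obs:chain} and the balanced division of Lemma~\ref{lem:rev}. Our argument does not address the questions of \citet{JLN} on general acyclic networks and on several markets.

\section*{Appendix}
\appendix

\section{Proofs in Section~\ref{sec:comp}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:rev}}\label{app:rev}

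\begin{proof}
For a component $H$ with source $i$ and sink $v$, put $Q_H=\pi_v-\frac12r_Hm_vx_H$. By \eqref{eq:pi}, $Q_{H_i}=\pi_i+\frac12m_iX_i$. So it suffices to show by induction on $H$ that
\[
\sum_{j:\,ij\in H}\pi_jx_{ij}\le Q_Hx_H ,
\]
that equality holds exactly when the balance conditions of $i$ inside $H$ hold, and that then $\pi_j=Q_H$ for all $ij\in H$. For a single arc this is clear, as $r_H=0$.

Let $H=S(Y,Z)$ with middle node $k$. Then $k^+=v$, $m_k=\lambda(Z)m_v$, and $x_Y=X_k=x_H$ by flow conservation. Hence
\[
Q_Y=\pi_v-(m_k-m_v)x_H-\tfrac12(\lambda(Y)-2)m_kx_H
=\pi_v-\tfrac12\bigl(\lambda(Y)\lambda(Z)-2\bigr)m_vx_H=Q_H .
\]
The arcs of $H$ leaving $i$ all lie in $Y$, so the claim for $H$ is the claim for $Y$.

Let $H=P(Y,Z)$. Then $x_H=x_Y+x_Z$, and the bounds for $Y$ and $Z$ add up to
\[
Q_Yx_Y+Q_Zx_Z=Q_Hx_H-\frac{m_v\,(r_Yx_Y-r_Zx_Z)^2}{2(r_Y+r_Z)} .
\]
The square vanishes exactly when $r_Yx_Y=r_Zx_Z$. Both products then equal $r_Hx_H$, and so $Q_Y=Q_Z=Q_H$.
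\end{proof}

\subsection{Proof of Lemma~\ref{lem:rat}}\label{app:rat}

\begin{proof}
We use induction on $i$ in reverse topological order. Both sides of the equivalence require $i$ to sell out in $\sigma$, so assume that it does. If $i\in V$ and $X_i=0$, then $i$ is offered nothing and both sides hold. So assume also that $X_i>0$ when $i\in V$.

Unprimed symbols refer to $\sigma$, and primed symbols to a second profile $\sigma'$. Call $\sigma'$ \emph{$i$-clearing} if the side arcs of $i$ carry the same offers as in $\sigma$ and all offers to $C(i)$ are accepted in full. In particular, $\sigma$ is $i$-clearing. The induction hypothesis gives:
\begin{quote}
$(*)$ In an $i$-clearing profile, the firms in $C(i)$ are all rational if and only if each of them is tight and pays at most its candidate price on its active incoming arcs.
\end{quote}
Suppose that $\sigma'$ is $i$-clearing, that $i$ and the firms in $C(i)$ sell out in it, and that $X_i'=q$. By Observation~\ref{obs:chain}, $X_l'-X_l=q-X_i$ at every gate $l$. So \eqref{eq:pi} telescopes to
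\begin{equation}\label{eq:shift}
\pi_l'=\pi_l+m_l(X_i-q)\qquad\text{for $l=i$ and for every gate $l$.}
\end{equation}
The bound of Lemma~\ref{lem:rev} in $\sigma'$ is therefore
\[
R_i(q):=\bigl(\pi_i+m_iX_i-\tfrac12m_iq\bigr)q .
\]
This is a strictly concave function with slope $\pi_i$ at $q=X_i$. The producer has no side arcs, so for $i=s$ we have $X_t=X_s$ and $\pi_s+m_sX_s=a_t$.

\medskip\noindent\textbf{Step 1: upper bound.}
\emph{If $\sigma'$ is $i$-clearing, $i$ sells out in it and the firms in $C(i)$ are rational in it, then the revenue of $i$ is at most $R_i(X_i')$, with equality exactly when $i$ is tight in $\sigma'$.}

On each active arc $ij$ we have $p'_{ij}\le\pi'_j$, by $(*)$ if $j\ne t$ and by definition if $j=t$. Now apply Lemma~\ref{lem:rev}.

\medskip\noindent\textbf{Step 2: the bound is attained.}
\emph{Start from any profile with the same offers as $\sigma$ on the side arcs of $i$. Let $i\in V$ make any feasible purchases of total $q\le X_i$, or let $i=s$ produce $q=q^*$. This choice extends to a deviation in which $i$ has revenue $R_i(q)$.}

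Proceeding in topological order, let all offers to $C(i)$ be accepted, and let $i$ and the firms in $C(i)$ offer all they have in the balanced way. Then price each arc $kj$ of the chain at $\pi'_j$.

These prices are nonnegative. By Lemma~\ref{lem:rev} and \eqref{eq:shift} they do not decrease along the chain, and they start at $\pi_i+m_iX_i-\frac12m_iq$. For $i=s$ this equals $(a_t+a_s)/2$. For $i\in V$ it is at least $R_i(X_i)/X_i$, which is nonnegative by Step~1 applied to $\sigma$.

Now $i$ and the firms in $C(i)$ are tight. On an active side arc $kl$ into a firm, $p_{kl}\le\pi_l\le\pi'_l$, by $(*)$ for $\sigma$ and by \eqref{eq:shift}. So the firms in $C(i)$ are rational by $(*)$, and Step~1 gives the revenue.

\medskip\noindent\textbf{Step 3: rivals cannot be displaced.}
\emph{Every deviation $\sigma'$ of $i$ from $\sigma$ is $i$-clearing.}

Since $i$ and the firms in $C(i)$ sell out, only an offer on a side arc can be partly or wholly rejected. Suppose this happens, so that $i\in V$. Let $l$ be the last gate at which it happens, say on the arc $kl$. Then $l\ne t$, and $kl$ is active in $\sigma$, so $p_{kl}\le\pi_l$ by $(*)$. Also $X_i'\le X_i$, because $i$ bought all it was offered in $\sigma$. Thus $X'_l<X_l$ by Observation~\ref{obs:chain}.

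Every side arc of $l$ is a side arc of $i$, so $\sigma'$ is $l$-clearing by the choice of $l$. As $\sigma$ satisfies our assumptions for $l$ too, Steps 1 and 2 apply to $l$. They show that $l$ has revenue at most $R_l(X'_l)$ in $\sigma'$, and can obtain $R_l(X'_l+\varepsilon)$ by buying a small extra amount $\varepsilon$ on $kl$. To the left of $X_l$ the slope of $R_l$ exceeds $\pi_l\ge p_{kl}$. So $l$ is not rational in $\sigma'$, a contradiction.

\medskip\noindent\textbf{Step 4: the optimal decision.}
By Steps 1 and 3, every deviation of $i$ from $\sigma$ with quantity $q$, including $\sigma$ itself, has revenue at most $R_i(q)$, with equality exactly when $i$ is tight.

Let $i=s$. The resulting payoff bound $(a_t-a_s-\frac12m_sq)q$ has the unique maximizer $q^*$, and the maximum is attained by Step~2. So $s$ is rational exactly when it is tight and $X_s=q^*$.

Let $i\in V$ be rational. Step~2 with unchanged purchases shows that $i$ is tight. Step~2 also lets $i$ buy $\varepsilon$ less on an active arc $ki$, which saves $p_{ki}\varepsilon$ and loses $R_i(X_i)-R_i(X_i-\varepsilon)$. Letting $\varepsilon\to0$ gives $p_{ki}\le\pi_i$.

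Conversely, let $i\in V$ be tight and pay at most $\pi_i$ on its active incoming arcs. A deviation cannot increase any purchase of $i$. If it reduces their total to $q$, it saves at most $\pi_i(X_i-q)$ in cost. By concavity it loses at least $R_i(X_i)-R_i(q)\ge\pi_i(X_i-q)$ in revenue. So $i$ is rational.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}\label{app:price}

\begin{proof}
If a part of a parallel composition had resistance zero, the arc joining its terminals would be a shortcut. So the fractions in \eqref{eq:split} are positive, all arcs are active, and $p_i=\pi_i$ for every firm $i$.

Next, $C_P(i)$ is the set of heads of the side arcs of $i$. Given a side arc $kl$, take one $s$--$l$ path through $i$ and one ending with $kl$. The second avoids $\{i\}\cup C(i)$ before $l$. So their last common node before $l$ is a proper ancestor of $i$, and $l\in C_P(i)$. Conversely, suppose that no side arc ends at $l\in C(i)$. Then all arcs into $l$ lie in one component $H_u$ of the chain. Every path to $l$ from a proper ancestor of $i$ has $u$ as an inner node, so $l\notin C_P(i)$.

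The formula holds for $\pi_t$, since $C_P(t)=\emptyset$. By \eqref{eq:pi} and Observation~\ref{obs:chain} it passes from $\pi_{i^+}$ to $\pi_i$ as follows.
\begin{itemize}
\item If a side arc of $i$ ends at $i^+$, then $C_P(i)=C_P(i^+)\cup\{i^+\}$. Take $b_i=m_i-m_{i^+}$.
\item Otherwise $C_P(i)=C_P(i^+)$ and $X_{i^+}=X_i$. Take $b_i=b_{i^+}+m_i-m_{i^+}$.
\end{itemize}
Since $m_i\ge2m_{i^+}>0$, each $b_i$ is positive. The ratios $m_i/b_t$, and hence $b_i/b_t$, are computed from the graph alone.
\end{proof}

\section{Examples}\label{app:ex}

\begin{example}[Price and Flow Computation]
Take the network of \citet[Examples~6 and~8]{JLN}, with $a_s=1$ and market price $2-X_t$. It is $G=P(Y,Z)$, where $Y$ is a path of three arcs. The graph $Z$ consists of the arc $sj_2$, a diamond $D$ formed by the paths $j_2v_1l$ and $j_2v_2l$, and the arc $lt$. By \eqref{eq:lambda},
\[
\lambda(Y)=8,\qquad\lambda(D)=3,\qquad\lambda(Z)=12,\qquad\lambda(G)=2+\frac{6\cdot10}{16}=\frac{23}{4}.
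\]
So $X_s=4/23$, $x_Y=5/46$ and $x_Z=3/46$. With $H_{j_2}=D$ we have $m_l=2$, $m_{v_1}=4$ and $m_{j_2}=6$. Then \eqref{eq:pi} gives
\[
\pi_t=\frac{42}{23},\qquad\pi_l=\frac{81}{46},\qquad\pi_{v_1}=\frac{39}{23},\qquad\pi_{j_2}=\frac32,
\]
in agreement with the values computed there.
\end{example}

\begin{example}[Adding a Shortcut]
Add the arc $j_2l$ in parallel with $D$. The factor of this part drops from $3$ to $2$, so $\lambda(Z)=8$, $\lambda(G)=5$ and $X_s=1/5$. By \eqref{eq:split} the new arc carries $1/10$ and the diamond carries nothing.
\end{example}

\end{document}
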